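# Deep Convolutional Kernels as shallow Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the Gaussian process (GP) kernel of a deep convolutional or residual ReLU network can be evaluated without visiting its layers in order. For $L$ layers, $O(\log L+\log\log(1/\varepsilon))$ linear solves give accuracy $\varepsilon$, whatever the images, filters and prior variances. The kernel and the GP's predictions therefore have circuits of polynomial size and polylogarithmic depth, although a forward pass with one filter per layer is P-hard. We extend the result to the error function, including its chaotic phase, under a mild condition on the images. Infinite width alone does not explain this behaviour: for GELU and SiLU, we give networks with fixed hyperparameters whose kernels are P-hard to approximate within a factor of two.

## 1 Introduction

Garriga-Alonso et al. (2019) showed that a convolutional neural network (CNN) with infinitely many filters is a GP. They call this GP *shallow*, because the hierarchy of the network survives only inside the kernel. However, that kernel is computed by a nonlinear recursion with one step per layer, whose cost they compare to a forward pass with a single filter. In their experiments, the recursion took hours and the remaining inference took under a minute.

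This raises the question of whether the depth has been removed or only moved into the kernel. Parallel complexity makes the question precise. A problem is in NC if it has uniform Boolean circuits of polynomial size and polylogarithmic depth. A P-hard problem has no such circuits unless $\mathrm{NC}=\mathrm P$ (Greenlaw et al., 1995). The forward pass of a ReLU CNN is P-hard even with one filter per layer (Sec. 4.1), so one might expect the same of its kernel.

Here we show that the ReLU kernel is in NC, for every architecture without pooling and to polynomially many bits. After a change of variables, each step of Newton's method, applied to all layers at once, raises the relative error to the power $3/2$. No condition number enters this bound. The kernel of the corresponding linear network is a good enough starting point.

Furthermore, we treat the other nonlinearity considered by Garriga-Alonso et al., the error function (erf). Here the linear network can be wrong by a factor exponential in $L$. We construct a different starting point by merging layers in pairs, in such a way that errors accumulate over only $\log L$ rounds.

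Finally, we show that the answer depends on the nonlinearity. For GELU and SiLU, which are smoothed ReLUs, the kernel recursion can simulate any polynomial-time computation.

## 2 The kernel as a concave system

We work in exact real arithmetic in the main text, and account for rounding in Appendix 7.1.

### 2.1 Kernels of networks without pooling

A *unit* $v\in\{1,\dots,n\}$ is a location in the feature map of one of $L\ge2$ layers, the last of which is the output. For a nonlinearity $\phi$, let $V(a,b,c)=\mathbb E[\phi(Z)\phi(Z')]$, where $(Z,Z')$ is centred Gaussian with variances $a,b$ and covariance $c$. Write $m(a)=V(a,a,a)$.

Given images $X,X'$ with pixels $x_\nu,x'_\nu$, the variances $a_v,b_v$ and covariances $c_v$ of the units satisfy

$$
\begin{aligned}
a&=F(X,X)+M\,m(a),\qquad b=F(X',X')+M\,m(b),\\
c_v&=F_v(X,X')+\sum_w M_{vw}V(a_w,b_w,c_w).
\end{aligned}\tag{1}
$$

Here $F_v(X,X')=\beta_v+\sum_\nu\omega_{v\nu}\langle x_\nu,x'_\nu\rangle$, and scalar functions act on vectors elementwise. The coefficients $\beta,\omega,M$ are nonnegative, and $M_{vw}=0$ unless $w$ lies in an earlier layer than $v$. The kernel $k(X,X')$ is the value of $c$ at the output unit.

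This is the recursion of Garriga-Alonso et al., with arbitrary filters, strides, padding and prior variances. Their skip connections add linear terms $Ea$, $Eb$ and $Ec$, where $E\ge0$ also points to earlier layers. Multiplying through by $(I-E)^{-1}\ge0$ restores the form of Eq. (1).

A *linear pass* solves $y=g+Ay$ for a matrix $A$ that points to earlier layers. Since $A^L=0$,

$$
(I-A)^{-1}=\prod_{0\le i<\lceil\log_2L\rceil}\bigl(I+A^{2^i}\bigr).\tag{2}
$$

A linear pass thus takes $O(\log L)$ rounds of matrix multiplication.

We measure each covariance from its largest possible value, $s_v=\sqrt{a_vb_v}$. Write $V_w(c)=V(a_w,b_w,c)$ and $\bar F_v=\sqrt{F_v(X,X)F_v(X',X')}$. The Cauchy–Schwarz inequality gives $|F_v(X,X')|\le\bar F_v$ and $V_w(s_w)\le\sqrt{m(a_w)m(b_w)}$. Applying it once more, to the sums defining $a_v$ and $b_v$, gives

$$
\bar F_v+\sum_wM_{vw}V_w(s_w)\le s_v.\tag{3}
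$$

The deficit $u=s-c\ge0$ therefore satisfies

$$
u_v=f_v+\sum_wM_{vw}\psi_w(u_w),\tag{4}
$$

where $\psi_w(t)=V_w(s_w)-V_w(s_w-t)$ and

$$
f_v=s_v-\sum_wM_{vw}V_w(s_w)-F_v(X,X')\ge0.
$$

### 2.2 Argument for fast convergence

Call a function $\psi$ on $[0,\infty)$ *regular* if it is continuously differentiable, concave and nondecreasing, with $\psi(0)=0$, and if for each $x>0$,

$$
t\mapsto\frac{\psi'(t)-\psi'(x)}{\sqrt{x-t}}\quad\text{is nonincreasing on }[0,x).\tag{5}
$$

Condition (5) holds whenever $\psi'$ is nonincreasing and convex. In that case the ratio is the product of $(\psi'(t)-\psi'(x))/(x-t)$ and $\sqrt{x-t}$, which are both nonnegative and nonincreasing.

A *concave system* is any system of the form (4) with $f,M\ge0$ and regular $\psi_w$. Its Newton step takes $x$ to the solution $y$ of

$$
y_v=f_v+\sum_wM_{vw}\bigl[\psi_w(x_w)+\psi_w'(x_w)(y_w-x_w)\bigr].\tag{6}
$$

This is one linear pass.

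**Lemma 1.** *If $(1-e)x\le u\le x$ for some $e\in[0,1]$, then $(1-e^{3/2})y\le u\le y$.*

*Proof.* Let $A_{vw}=M_{vw}\psi'_w(x_w)$, so that $(I-A)^{-1}\ge0$. Put $g_w(t)=\psi'_w(t)-\psi_w'(x_w)$ and

$$
P_w=\int_0^{u_w}g_w(t)\,dt,\qquad Q_w=\int_{u_w}^{x_w}g_w(t)\,dt.
$$

Eqs. (4) and (6) become

$$
(I-A)u=f+MP,\qquad (I-A)y=f+M(P+Q).
$$

By Eq. (5), $g_w(t)$ is $\sqrt{x_w-t}$ times a nonnegative, nonincreasing function. So the share of its integral that lies in $[u_w,x_w]$ is at most the corresponding share for $\sqrt{x_w-t}$, which is $(1-u_w/x_w)^{3/2}$. Hence $0\le Q_w\le e^{3/2}(P_w+Q_w)$, and this also holds when $x_w=0$. It follows that

$$
0\le(I-A)(y-u)=MQ\le e^{3/2}(I-A)y.
$$

Multiplying by $(I-A)^{-1}$ completes the proof. ∎

If the starting point satisfies $u\le x\le\Lambda u$, the relative error after $j$ steps is therefore at most

$$
\exp\bigl(-(3/2)^j/\Lambda\bigr).\tag{7}
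$$

It remains to check regularity, and to find a starting point for which $\log\Lambda$ is small.

## 3 The ReLU and erf kernels

### 3.1 The ReLU kernel in logarithmically many passes

For the ReLU, we absorb a factor of two into $M$. Then $m(a)=a$, so the variances take one linear pass each. The formula of Cho & Saul (2009) gives $\psi_w(t)=s_w\psi(t/s_w)$, where $\psi(0)=0$, $\psi(2)=1$ and

$$
\psi'(t)=1-\frac{\arccos(1-t)}{\pi}=\frac1\pi\int_t^2\frac{dz}{\sqrt{z(2-z)}},\qquad0\le t\le2.
$$

We set $\psi(t)=1$ for $t>2$, and $\psi_w=0$ when $s_w=0$.

> **Algorithm 1** The ReLU kernel $k(X,X')$
>
> 1. Compute $a=(I-M)^{-1}F(X,X)$, $b=(I-M)^{-1}F(X',X')$ and $s=\sqrt{ab}$.
> 2. Set $f=(I-M)s-F(X,X')$ and $x=(I-M)^{-1}f$.
> 3. Repeat $j$ times: replace $x$ by the solution of Eq. (6).
> 4. Return $s-x$ at the output unit.

**Theorem 1.** *Let $0<\varepsilon<1$ and $j\ge\log_{3/2}\bigl(L^2\ln(1/\varepsilon)\bigr)$. For every network of the form (1) and every pair of images, Algorithm 1 ends with*

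$$
(1-\varepsilon)x\le s-c\le x.
$$

The error is relative to the deficit $s-c$. The guarantee thus remains informative in deep networks, where correlations are close to one.

*Proof.* We first check Eq. (5). For $t<x\le2$ and $d=x-t$,

$$
\frac{\psi'(t)-\psi'(x)}{\sqrt d}=\frac1\pi\int_0^1\left[\frac1{x-zd}\cdot\frac{d}{2-x+zd}\right]^{1/2}\mathrm dz,
$$

and both factors in the bracket are nondecreasing in $d$. For $x>2$, the ratio vanishes when $t\ge2$. When $t<2$, it equals the ratio for $x=2$ times the decreasing function $\sqrt{(2-t)/(x-t)}$. So $\psi$ is regular, and so is each $\psi_w$.

Now let $x$ be the starting point in step 2. Since $\psi_w(t)\le t$, we have $u\le x$. Eq. (3) gives $f\le2(I-M)s$, so $x\le2s$. We also need the inequality

$$
\psi(2/\ell^2)\ge2/(\ell+1)^2,\qquad \ell=1,2,\dots\tag{8}
$$

For $\ell=1$ it follows from $\psi(2)=1$. For $t\le1$ we have $\arccos(1-t)\le\frac\pi2\sqrt t$, and hence $\psi(t)\ge t(1-\sqrt t/3)$. For $\ell\ge2$ this gives $\psi(2/\ell^2)\ge\frac2{\ell^2}(1-\frac1{2\ell})$, which implies Eq. (8).

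We claim that $u_v\ge x_v/\ell^2$ for every unit in the first $\ell$ layers.

**Induction base case.** In the first layer, $u_v=f_v=x_v$.

**Induction step.** Let $w$ lie in the first $\ell$ layers. If $s_w>0$, then concavity, $x_w\le2s_w$ and Eq. (8) give

$$
\psi_w(u_w)\ge s_w\,\psi\Bigl(\frac{x_w}{2s_w}\cdot\frac2{\ell^2}\Bigr)\ge\frac{x_w}2\,\psi\Bigl(\frac2{\ell^2}\Bigr)\ge\frac{x_w}{(\ell+1)^2}.
$$

If $s_w=0$, then $x_w=0$ and the same bound holds. For $v$ in layer $\ell+1$, we obtain $u_v\ge f_v+(Mx)_v/(\ell+1)^2\ge x_v/(\ell+1)^2$.

Thus Eq. (7) applies with $\Lambda=L^2$. ∎

### 3.2 A starting point for any concave system

In the chaotic phase of a saturating nonlinearity, small deficits grow exponentially until they saturate. A linear network ignores saturation, and whether a unit saturates depends on which earlier units have done so. We now show that this dependence can be resolved in parallel, up to a tolerable factor.

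A *shallow map* with $r$ terms is a map of $\mathbb R_{\ge0}^n$ to itself of the form

$$
\Phi(x)=\sum_{i=1}^r p_i\min(\langle q_i,x\rangle,t_i),
$$

with vectors $p_i,q_i\ge0$ and *caps* $t_i>0$. For any monotone map and $\lambda\ge1$, write $\Phi^{[\lambda]}(x)=\Phi(\lambda x)/\lambda$. For a shallow map, this divides all caps by $\lambda$. We say that $\Phi$ *$\lambda$-covers* $H$ if

$$
\Phi^{[\lambda]}\le H\le\Phi.
$$

Covers of monotone maps have three properties.

- (a) If $\Phi$ $\lambda$-covers $H$, then $H\le\Phi\le\lambda H$, since $\Phi^{[\lambda]}\ge\Phi/\lambda$.
- (b) A $\lambda'$-cover of a $\lambda$-cover is a $\lambda\lambda'$-cover.
- (c) If $\Phi_1,\Phi_2$ $\lambda$-cover $H_1,H_2$, then $\Phi_2\circ\Phi_1$ $\lambda$-covers $H_2\circ H_1$, since $(\Phi_2\circ\Phi_1)^{[\lambda]}=\Phi_2^{[\lambda]}\circ\Phi_1^{[\lambda]}$.

Property (c) is the reason for the definition. Composing ordinary multiplicative approximations would give $\lambda^2$, and so an error exponential in $L$.

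**Lemma 2.** *If $\Phi$ and $\Phi'$ are shallow maps with $r$ and $r'$ terms, then $\Phi'\circ\Phi$ has a shallow $(r+1)$-cover with $r+r'$ terms. It can be computed in a constant number of rounds of matrix products and comparisons.*

*Proof.* Put $z_i=\langle q_i,x\rangle$ and $g_{hi}=\langle q'_h,p_i\rangle$. Then $\Phi'(\Phi(x))=\sum_hp_h'C_h$, where

$$
C_h=\min\Bigl(\sum_ig_{hi}\min(z_i,t_i),\;t_h'\Bigr).
$$

For each pair $(h,i)$ we keep only the tighter of the two caps. Let $I_h=\{i:g_{hi}t_i\le t_h'\}$, and define $\Theta(x)=\sum_hp'_hD_h$ with

$$
D_h=\sum_{i\in I_h}g_{hi}\min(z_i,t_i)+\min\Bigl(\sum_{i\notin I_h}g_{hi}z_i,\;t'_h\Bigr).
$$

Collecting the coefficients of each $\min(z_i,t_i)$ shows that $\Theta$ is shallow with $r+r'$ terms. The inequality $\min(\alpha+\gamma,t)\le\alpha+\min(\gamma,t)$ for $\alpha\ge0$ gives $C_h\le D_h$.

For the other direction, $t'_h<g_{hi}t_i$ when $i\notin I_h$, so

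$$
\min\Bigl(\sum_{i\notin I_h}g_{hi}z_i,\;t_h'\Bigr)\le\sum_{i\notin I_h}\min(g_{hi}z_i,t_h')\le\sum_{i\notin I_h}g_{hi}\min(z_i,t_i).
$$

Hence $D_h^{[r+1]}\le D_h\le\sum_ig_{hi}\min(z_i,t_i)$. Moreover, $D_h^{[r+1]}$ has at most $r+1$ summands, each at most $t'_h/(r+1)$. Together these bounds give $D_h^{[r+1]}\le C_h$. ∎

**Theorem 2.** *Suppose that the solution of a concave system has all its entries in $[2^{-J},2^J]$, for a given integer $J\ge1$. Then it can be found to relative error $\varepsilon$ with $O(\log L)$ rounds of matrix products and comparisons, followed by*

$$
O\bigl(\log L\,\log(nJ)+\log\log(1/\varepsilon)\bigr)
$$

*linear passes.*

*Proof.* Let $\hat\psi_w$ agree with $\psi_w$ on $[2^{-J},2^J]$, follow the chord from the origin below this interval, and be constant above it. Define

$$
H_\ell(x)=\min(x,2^J)+\sum_{w\in\text{layer }\ell}M_{\cdot w}\,\hat\psi_w(x_w).
$$

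By induction, $H_\ell\circ\dots\circ H_1(f)$ equals $f+\sum_w M_{\cdot w}\psi_w(u_w)$, with the sum taken over the first $\ell$ layers. In particular, $H_L\circ\dots\circ H_1(f)=u$.

By concavity, $\hat\psi_w(x)=\int\min(x,t)\,d\pi_w(t)$, where $\pi_w=-\hat\psi_w''$ is a nonnegative measure on $[2^{-J},2^J]$. Round each $t$ up to a power of two. This gives a $2$-cover of $\hat\psi_w$ with $2J+1$ terms, whose weights are differences of right derivatives of $\hat\psi_w$ at powers of two. So each $H_\ell$ has a shallow $2$-cover $\Phi_\ell$, and these covers have at most $R=n(L+2J+1)$ terms in total.

Merge $\Phi_1,\dots,\Phi_L$ along a balanced binary tree, using Lemma 2. By (b) and (c), each level of the tree multiplies the covering factor by at most $R$. By (a), the final map $\Theta$ satisfies

$$
u\le\Theta(f)\le2R^{\lceil\log_2L\rceil}\,u.
$$

We start Newton's method at $\Theta(f)$ and apply Eq. (7). ∎

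### 3.3 Kernel for the error function

For erf, Williams (1997) gives

$$
V(a,b,c)=\frac2\pi\arcsin\frac c\rho,\qquad\rho=\sqrt{(a+\tfrac12)(b+\tfrac12)}\ge\sqrt{ab}+\tfrac12.
$$

We proceed in two stages. First,

$$
m'(a)=\frac1{\pi(a+\frac12)\sqrt{a+\frac14}}
$$

is positive, decreasing and convex. So the variance recursions in Eq. (1) are themselves concave systems.

Second, suppose that $F(X,X')\ge0$. Then $c\ge0$, so $u_w\in[0,s_w]$. Extend $\psi_w$ linearly beyond $s_w$. Its derivative,

$$
\psi_w'(t)=\frac2\pi\bigl(\rho_w^2-\max(s_w-t,0)^2\bigr)^{-1/2},
$$

is positive, nonincreasing and convex. So Eq. (4) is also a concave system, for any prior variances.

In Appendix 7.2 we weaken the sign condition to

$$
F_v(X,X')\ge-(1-\eta)\bar F_v\quad\text{for all }v,\tag{9}
$$

where $\eta\in(0,1]$. This holds with $\eta=1$ for nonnegative pixel intensities. It holds for arbitrary images if the bias supplies at least a fraction $\eta$ of each $F_v(X,X)$ and $F_v(X',X')$.

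### 3.4 Efficiency of inference

The preceding results give Boolean circuits, once rounding is taken into account.

**Theorem 3.** *Let the input consist of rational coefficients for Eq. (1), two rational images, and an integer $B$ in unary. For the ReLU, computing $k(X,X')$ to within $2^{-B}$ is in NC. The same holds for erf under Eq. (9), with $\lceil1/\eta\rceil$ given in unary.*

The proof is completed in the Appendix.

The conclusion extends to the posterior mean and variance in GP regression, given a positive rational lower bound on the eigenvalues of the matrix being inverted. A positive noise variance is such a bound. Polynomially many bits of each kernel entry then suffice, the entries can be computed simultaneously, and rational matrix inversion is in NC (Berkowitz, 1984).

These are bounds on depth. The matrix products in Eq. (2) take more total work than the layerwise recursion, and we make no claim about running times on current hardware.

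## 4 The GELU and SiLU kernels

Call $\phi(x)=xG(x)$ a *gated* nonlinearity if $G$ is a continuous distribution function with $0<G<1$, $G(-x)=1-G(x)$ and $\int x^2G(1-G)\,dx<\infty$. The Gaussian and logistic distributions give GELU and SiLU. Narrowing either distribution gives gated nonlinearities arbitrarily close to the ReLU.

We use one-dimensional images, stride one and no padding. A filter has taps at a finite set of offsets, which need not be contiguous. All layers share one pair $(\sigma_w^2,\sigma_b^2)$, with the weight variance divided by the number of taps.

**Theorem 4.** *For every gated nonlinearity, there are rational $\sigma_w^2,\sigma_b^2$ and a fixed block of convolutional layers with the following property. Consider the CNN with a pointwise input layer, $\tau$ copies of the block and a dense output layer. Given $\tau$ in unary and an image $X$ whose pixels take two fixed values, it is P-hard to approximate $k(X,X)$ within a factor of two.*

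We first construct a hard Boolean rule, and then show that the variances can follow it.

### 4.1 A hard threshold rule

**Lemma 3.** *For every sufficiently large $N$, there is a set $S\subset\mathbb Z$ of size $N$ for which it is P-hard, under logspace reductions, to predict one bit after $\tau$ steps of the rule*

$$
y_\mu\leftarrow\mathbf 1\Bigl\{\sum_{\delta\in S}y_{\mu+\delta}\ge9\Bigr\}.\tag{10}
$$

*Proof.* Encode a polynomial-time Turing machine for a P-complete language as a nearest-neighbour cellular automaton, which leaves its answer in the state of cell $0$. Represent each cell by one bit of each type below. A bit is on at the next step exactly when at least nine of the bits it reads are on. It reads from its own cell unless we say otherwise.

- There are ten *markers*, each reading the other nine.
- For each triple of states $(q_-,q_0,q_+)$ there is a *triple* bit. It reads six markers, and the state bits $q_-,q_0,q_+$ in the left, own and right cells respectively.
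- For each state $q$ there is a *state* bit. It reads eight markers, and all triple bits that the automaton maps to $q$.
- There are any number of *dummies*, each reading one marker.

Initially, turn on only the markers and the bit for each cell's state. Markers stay on and dummies stay off. Triple bits compute conjunctions and state bits compute disjunctions, so two steps simulate one step of the automaton. No bit reads its own type.

Number the types $1,\dots,h$, let $p=10^{h+1}$, and place type $t$ of cell $i$ at position $ip+10^t$. All other positions are *unused* and start off. Put the offset $jp+10^{t_1}-10^{t_2}$ in $S$ whenever type $t_2$ reads type $t_1$ at cell offset $j\in\{-1,0,1\}$. Each dummy adds one offset, so $|S|$ can take any sufficiently large value.

Suppose that this offset leads from position $\mu$ to a bit of type $t'$. Then

$$
\mu\equiv10^{t'}+10^{t_2}-10^{t_1}\pmod p.
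$$

Combinations of $10^1,\dots,10^h$ with coefficients in $\{-1,0,1,2\}$ are distinct modulo $p$. If $\mu$ holds a bit of type $t$, then $t_1\ne t_2$ forces $t'=t_1$ and $t_2=t$. So, among the used positions, $\mu$ sees exactly its intended inputs.

If $\mu$ is unused, then $t_1\notin\{t',t_2\}$, and $\mu$ determines $t_1$ and the unordered pair $\{t',t_2\}$. There are at most two choices of $t_2$ and three of $j$. Hence $\mu$ sees at most six used positions, and by induction all unused positions stay off. Eq. (10) therefore carries out the simulation. ∎

For the ReLU, the right-hand side of Eq. (10) equals $\phi\bigl(1-\phi(9-\sum_\delta y_{\mu+\delta})\bigr)$. This proves the claim in the introduction that a forward pass with one filter per layer is P-hard.

### 4.2 Simulating the rule with variances

We now prove Theorem 4. Since $\phi(x)^2+\phi(-x)^2=x^2\bigl(1-2G(x)(1-G(x))\bigr)$ is strictly increasing in $|x|$, the map $m$ is increasing, and

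$$
m(a)=\frac a2-\Delta(a),\qquad\Delta(a)=\mathbb E_{Z\sim\mathcal N(0,a)}\bigl[Z^2G(Z)(1-G(Z))\bigr].
$$

The function $\Delta$ is positive and real-analytic on $(0,\infty)$, and tends to zero at both ends.

**Two stable variances.** Fix a rational $\beta\in(0,\Delta(1))$, and choose $\bar a>1$ such that $\Delta<\beta/2$ on $[\bar a,\infty)$. For a small rational $\epsilon>0$, set

$$
\sigma_w^2=\frac1{\frac12+\epsilon},\qquad\sigma_b^2=\beta\sigma_w^2,\qquad T(a)=\sigma_b^2+\sigma_w^2\,m(a).
$$

A pointwise hidden layer applies $T$ to each variance, and a layer with taps $S$ averages $T$ over those taps.

The sign of $T(a)-a$ is that of $\beta-\Delta(a)-\epsilon a$. This is positive at $0$, negative at $1$, positive on $[\bar a,\beta/(2\epsilon)]$, and negative at $\beta/\epsilon$. Let $a_0$ be its largest zero in $(1,\bar a)$. We choose $\epsilon$ to avoid the finitely many critical values of $(\beta-\Delta(a))/a$ on $[1,\bar a]$, so that the sign changes at $a_0$.

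Let $a_-<a_0<a_+$ be the adjacent zeros. Since $T$ is increasing, its iterates converge to $a_-$ on $[a_-,a_0)$ and to $a_+$ on $(a_0,a_+]$, uniformly on compact subsets.

**Matching the threshold.** Since $a_+>\beta/(2\epsilon)$,

$$
\vartheta:=\frac{a_0-a_-}{a_+-a_-}\le\frac{a_0}{a_+}\le\frac{2\bar a\epsilon}\beta.
$$

For small $\epsilon$, we therefore have $a_+>5a_0$, and there is an integer $N\in(8/\vartheta,9/\vartheta)$ large enough for Lemma 3. Take the corresponding set $S$. Choose $\zeta\in(0,a_0)$ so small that

$$
a_-+\tfrac8N(a_+-a_-)+\zeta\;<\;a_0\;<\;a_-+\tfrac9N(a_+-a_-)-\zeta.\tag{11}
$$

Call a variance *off* if it lies in $[a_-,a_-+\zeta]$, and *on* if it lies in $[a_+-\zeta,a_+]$. The map $T$ preserves both intervals.

**The block.** Apply a layer with taps $S$ to variances that are each on or off. The result lies in $[a_-,a_+]$. If at most eight taps are on, it is at most the left-hand side of Eq. (11). Otherwise, it is at least the right-hand side. A fixed number of pointwise layers then makes it off or on respectively. These layers together form the block, which performs one step of Eq. (10).

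The input layer has variances $\sigma_b^2+\sigma_w^2x_\mu^2$. As $a_-=T(a_-)\ge\sigma_b^2$, two rational pixel values encode off and on. Let $X$ encode the window of $\tau(\max S-\min S)+1$ bits on which the bit to be predicted depends. After $\tau$ blocks one location remains, and the output layer applies $T$ to it. So $k(X,X)<a_0$ if that bit is zero, and $k(X,X)>4a_0$ if it is one. ∎

## 5 Related work

Garriga-Alonso et al. (2019), Novak et al. (2019) and Arora et al. (2019) evaluate convolutional kernels one layer at a time. Zandieh et al. (2021) reduce the total work by sketching, at a cost polynomial in $L$ and $1/\varepsilon$, and their sketches are also built layer by layer. We know of no earlier algorithm for these kernels with polylogarithmic parallel time. Bietti & Bach (2021) show that deep, fully connected ReLU kernels are shallow in a different sense: on the sphere, their eigenvalues decay at the same rate as those of shallow kernels.

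Danieli et al. (2023) and Lim et al. (2024) parallelise nonlinear recursions by Newton's method, and Eq. (6) is their iteration. Gonzalez et al. (2025) relate its convergence to the largest Lyapunov exponent, obtaining fast convergence for systems that forget perturbations exponentially. In contrast, we assume no contraction. Small deficits are preserved to first order by the ReLU, and amplified by erf in its chaotic phase.

The closest precedent for Lemma 1 is the analysis of Newton's method for branching processes by Etessami et al. (2017). The idea of measuring the error relative to the deficit is theirs. They show that this error halves at each step, which gives an iteration count linear in the encoding size of the system. Lemma 1 gives a global superlinear rate and allows the singularities of the ReLU kernel. The starting points in Sec. 3 are what make the count polylogarithmic.

Almagor et al. (2020) place coverability for one-counter systems in NC by splitting paths at their lowest point and doubling path lengths. Keeping the tighter cap in Lemma 2 is a related idea. Our setting sums over paths where theirs maximises, which is why we need covers.

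Finally, threshold automata are known to be P-hard to predict; see, for example, Moore (1997). Lemma 3 supplies the particular form that we need. Roberts et al. (2022) study nonzero fixed points of the GELU and SiLU variance maps in order to choose initialisations. We use such fixed points to store bits.

## 6 Conclusions and future work

We have shown that, without pooling, the GP of a deep ReLU network is shallow as a computation. Its kernel takes logarithmically many linear passes, and its predictions are in NC. The erf kernel is also in NC under Eq. (9), whereas the GELU and SiLU kernels are not, unless $\mathrm{NC}=\mathrm P$.

These results do not classify all nonlinearities. They also leave open networks with pooling in every layer, where covariances feed back into the variances. A further question is whether polylogarithmic depth can be achieved with total work close to that of a forward pass.

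## 7 Appendix

### 7.1 Technical notes on precision

Here we prove Theorem 3 for the ReLU, and for erf when $F(X,X')\ge0$. Write "poly" for a polynomial in the input length. We use the standard facts that rational arithmetic and matrix products are in NC, as is approximating square roots and inverse trigonometric functions to a number of bits given in unary (see Jeřábek, 2023).

Consider a concave system with two properties:

1. The numbers $f_v$, $M_{vw}$ and $\psi'_w(0)$ are at most $2^{\rm poly}$.
2. The numbers $f_v$, $M_{vw}$, $\psi_w(t)$ and $\psi_w'(t)$, for rational $t$, can be approximated to poly bits in NC.

We show that its solution can also be approximated to poly bits in NC.

**Bounding the solution.** The entries of $W=(I-M\operatorname{diag}\psi'(0))^{-1}$ are at most $2^{\rm poly}$. Adding $\delta$ to every $f_v$ changes $u$ by at most $\delta W\mathbf 1$, which is negligible for a suitable $\delta=2^{-\rm poly}$. After this change, $\delta\mathbf 1\le u\le W(f+\delta\mathbf 1)$. So Theorem 2 applies with $J={\rm poly}$.

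**The starting point.** The vector $\Phi_L\circ\dots\circ\Phi_1(f)$ lies between $u$ and $2u$. It is monotone and $2^{\rm poly}$-Lipschitz in $f$ and in the coefficients of the maps. Rounding these upwards to poly bits therefore leaves it between $u$ and $3u$.

We then perform the merges exactly. Each level multiplies bit lengths by at most a constant and adds $O(\log R)$, so they remain polynomial over $\lceil\log_2L\rceil$ levels. This gives a starting point with $\Lambda=3R^{\lceil\log_2L\rceil}$.

**The Newton steps.** Given a rational iterate $x\ge u$, Eq. (2) expresses the exact next iterate $y$ as a $2^{\rm poly}$-Lipschitz function of $f,M,\psi(x)$ and $\psi'(x)$. For any $\xi=2^{-\rm poly}$, we can thus compute in NC a vector $\hat y$, on a fixed dyadic grid, with $y\le\hat y\le y+\xi\delta\mathbf 1$.

Since $y\ge u\ge\delta\mathbf 1$, Lemma 1 shows that the relative errors obey $e_{j+1}\le e_j^{3/2}+\xi$. The map $e\mapsto e^{3/2}$ is $3/2$-Lipschitz on $[0,1]$, so

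$$
e_j\le(1-1/\Lambda)^{(3/2)^j}+2(3/2)^j\xi.
$$

Polylogarithmically many steps make the first term $2^{-\rm poly}$. We choose $\xi$ to keep the second term below both the target error and $1/(2\Lambda)$. All iterates are then at most $2\Lambda u$, so they have poly bits. This proves the claim.

It remains to check properties 1 and 2. For the ReLU, $a$ and $b$ are rational and are computed exactly, and the remaining quantities are elementary functions of them. For erf, we first apply the claim to the two variance systems. Because $\rho_w-s_w\ge\frac12$, the data of the covariance system are bounded by $2^{\rm poly}$, and are $\frac12$-Hölder in $(a,b)$ with constant $2^{\rm poly}$. So poly bits of the variances suffice, and we apply the claim once more.

### 7.2 Extending the erf result to negative covariances

Assume Eq. (9), with $1/\eta$ rounded up to an integer. Split $F(X,X')=F^+-F^-$ into its positive and negative parts. Keeping the variances fixed, define

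$$
c_v(z)=F_v^++zF_v^-+\sum_wM_{vw}V_w(c_w(z)).
$$

The covariances we want are $c(-1)$.

For complex $|z|\le1+\eta$, Eq. (9) gives $|F_v^++zF_v^-|\le\bar F_v$. Each $V_w$ has nonnegative Taylor coefficients and radius of convergence $\rho_w>s_w$. By Eq. (3) and induction over layers, $c_v(z)$ is analytic on this disc and bounded by $s_v$. For real $z\in[0,1]$, the source term lies in $[0,\bar F_v]$, so Sec. 3.3 and Appendix 7.1 compute $c(z)$ in NC.

Interpolate $c_v$ at $d+1$ equally spaced points of $[0,\eta/3]$, and evaluate the interpolant at $-1$. Hermite's remainder formula on the circle $|z|=1+\eta$ bounds the error by

$$
\frac{(1+\eta)s_v}{\eta}\left(\frac{1+\eta/3}{1+2\eta/3}\right)^{d+1}\le\frac{2s_v}\eta\Bigl(1-\frac\eta5\Bigr)^{d+1}.
$$

This is below $2^{-B-1}$ for some $d={\rm poly}$. The Lagrange weights at $-1$ are at most $(4d/\eta)^d=2^{\rm poly}$ in absolute value, so poly bits at each interpolation point suffice. All the points can be handled in parallel, which completes the proof of Theorem 3. ∎
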